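# From Exponential to Polynomial Constants: First-Order Convergence of α-Stable Score-Based Generative Models

Claude

*Autonomous unpublished manuscript*

*Preprint, January 2027*

**Abstract.** Hammani and Boyer recently bounded the $p$-Wasserstein error of the exponential-integrator sampler for score-based models driven by $\alpha$-stable noise. Their bound has order $h^{1/\alpha}$ in the step size, its constants grow exponentially as the early-stopping time $\varepsilon$ decreases, and it excludes targets whose tail index equals $\alpha$. We study the same sampler under the same score-error assumption, with no regularity assumption on the score. For compactly supported targets and every $1\le p<\alpha$, we prove a bound of the optimal order $h$. It is linear in the score error and uniform in the horizon, and its constants are polynomial in the dimension, the support radius and $1/\varepsilon$. For $p>1$, no Brownian sampler satisfies such a bound. We also prove polynomial complexity in total variation for every target with a finite mean, and in $W_p$ for every target with a moment of order above $p$. This covers all tail indices $\nu>1$, including $\nu=\alpha$.

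**Keywords:** Score-based generative models · $\alpha$-stable Lévy processes · Heavy-tailed distributions · Wasserstein bound · Polynomial complexity

## 1 INTRODUCTION

A score-based model generates data by undoing a noising process (Song et al., 2021). Yoon et al. (2023) replaced the usual Brownian noise by an isotropic $\alpha$-stable process, in order to reach rare modes and reproduce heavy tails. Popov et al. (2025) then found reverse equations with additive stable noise that have exactly the right marginals.

Brownian samplers are known to have polynomial complexity under a moment condition alone (Chen, Lee and Lu, 2023; Benton et al., 2024). Those proofs use Girsanov's theorem, which cannot absorb a change of drift when the noise is a pure-jump stable process. The bounds of Ren et al. (2026) concern learned jump kernels, and those of Cherkaoui et al. (2026) concern the discrete model of Shariatian et al. (2025). Rates for Euler schemes of ergodic stable equations, such as those of Chen, Jin, Xiao and Xu (2023), assume a regular dissipative drift.

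To our knowledge, the best guarantee for the additive sampler is that of Hammani and Boyer (2026, Theorems 4 and 7). With unit noise schedule, horizon $T$, score error $\mathrm{err}$ and $\rho_\star=(1+\eta)/\alpha$, they bound the $W_p$ error by
$$
c_0\varepsilon^{1/\alpha}+c_1e^{-\rho_\star(T-\varepsilon)}+c_2(T-\varepsilon)\,\mathrm{err}+c_3\frac h\varepsilon+c_4\Big(1+T+\log\big(1+\tfrac1\varepsilon\big)\Big)h^{1/\alpha}. \tag{1.1}
$$
They assume that the score is Lipschitz in time, and that the target has compact support or a power-law tail of index $\nu\ge1+\alpha$. Their synchronous coupling exponentiates the Lipschitz constant of the denoiser. For compact support, their estimates give $c_1,\dots,c_4=\exp(O(\varepsilon^{-2/\alpha}))$, so (1.1) yields no polynomial bound on the number of steps. They also show that extreme quantiles can scale correctly only when $\nu=\alpha$, and that the denoiser need not be Lipschitz in that case. Global convergence at $\nu=\alpha$ is left open.

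**Contributions.**

- For compactly supported targets, we replace $h^{1/\alpha}$ by the optimal order $h$ and make all constants polynomial. We also remove the factors $T$ and the time-regularity assumption (Theorem 3, Proposition 5).
- We prove polynomial convergence under a moment condition alone, which includes $\nu=\alpha$ (Theorem 6). For $\nu\ge1+\alpha$ we retain the rate $\rho_\star$ and the linear dependence on $\mathrm{err}$ (Theorem 7).
- We show that global Wasserstein bounds do distinguish stable from Brownian noise. For $p>1$, the coefficient of $\mathrm{err}$ is polynomial in $1/\varepsilon$ for the former and necessarily exponential for the latter (Proposition 9).

All proofs are in the appendices.

## 2 α-STABLE DYNAMICS

### 2.1 Forward Process and Sampler

Fix $\alpha\in(1,2)$, $\eta>0$ and $p\in[1,\alpha)$. Let $Z\in\mathbb R^d$ have characteristic function $e^{-|\xi|^\alpha}$ and density $\varphi$. Let $X_0\sim\pi_{\rm data}$ be independent of $Z$. The forward marginals are
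$$
\pi_t=\mathrm{Law}(X_t),\qquad X_t=a(t)X_0+\gamma(t)Z,\qquad a(t)=e^{-t/\alpha},\quad \gamma(t)^\alpha=1-e^{-t}.
$$
Any other constant schedule reduces to this one by rescaling time. Put $M_q=\|X_0\|_q$ and $\mathsf m_q=M_q+\sqrt d$, where $\|\cdot\|_q$ is the $L^q$ norm. We always assume $M_1<\infty$.

Let $m_t(x)=\mathbb E[X_0\mid X_t=x]$ be the denoiser. By the fractional Tweedie formula (Yoon et al., 2023; Hammani and Boyer, 2026, Proposition 2), the fractional score is
$$
S_t(x)=\frac{a(t)m_t(x)-x}{\alpha\gamma(t)^\alpha}.
$$

Let $h=(T-\varepsilon)/N$ and $t_k=T-kh$, and set
$$
\omega=e^{-\eta h/\alpha},\qquad b=\tfrac{1+\eta}{\eta}(1-\omega),\qquad \lambda=\omega+b,\qquad \sigma^\alpha=1-\omega^\alpha .
$$
Given learned scores $\hat s_k=S_{t_k}+e_k$, the exponential-integrator sampler of Hammani and Boyer is
$$
Y_{k+1}=\lambda Y_k+\alpha b\,\hat s_k(Y_k)+\sigma Z_k, \tag{2.1}
$$
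where $Y_0,Z_0,Z_1,\dots$ are independent copies of $Z$. Its output law is $\hat\pi_N=\mathrm{Law}(Y_N)$. We write $\Phi_k(x)=\lambda x+\alpha bS_{t_k}(x)$ for the exact-score map, and $Q_k(x,\cdot)$ for the law of $\Phi_k(x)+\sigma Z$.

**Standing assumptions.** Constants $c,C>0$ depend only on $\alpha,\eta,p$, and on a moment order $q$ when one is present. They do not depend on $d$ or on the target. We take $0<\varepsilon\le1$, $T\ge2$ and $h\le c\varepsilon$. The only condition on the network is Assumption 2 of Hammani and Boyer.

**Assumption 1 (Score error).** $\max_{k<N}\|e_k(Y_k)\|_p\le\mathrm{err}$.

### 2.2 Discretization

An exact-score step is a deterministic denoising step followed by fresh noise, as in the samplers of Karras et al. (2022). The denoising step changes the density correctly to first order. Our computation is a stable counterpart of the Gaussian density-ratio argument of Li et al. (2024). Define
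$$
\mathsf D(h)=M_1h+\min\Big\{d^{1+\alpha/2}\big(T+\varepsilon^{1-\alpha}\big)h^{\alpha-1},\ \ d^{2/\alpha}\big(T+(1+M_2^2)\varepsilon^{-1-2/\alpha}\big)h\Big\}.
$$
For a radius $R\ge1$, put $\kappa=R(d/\varepsilon)^{1/\alpha}$.

**Proposition 1 (Discretization error).**

(i) For every target, $\sum_{k<N}\mathrm{TV}(\pi_{t_k}Q_k,\pi_{t_{k+1}})\le C\,\mathsf D(h)$.

(ii) If $\pi_{\rm data}$ is supported in $\bar B(0,R)$ and $h\le c\varepsilon/\kappa^2$, then
$$
\sup_{x}\Big|\log\frac{\pi_TQ_0\cdots Q_{N-1}(x)}{\pi_\varepsilon(x)}\Big|\le C\,\frac{\kappa^2h}{\varepsilon}.
$$

### 2.3 Regularization

The noise turns a displacement into a change of density before the drift can amplify it. To measure this, fix a weight $w>0$ and define the weighted Hellinger distance
$$
\mathcal H(\mu,\mu')=\Big(\int w^p\,\big|\mu^{1/p}-\mu'^{1/p}\big|^p\,dx\Big)^{1/p}.
$$
Distances between random vectors mean distances between their laws.

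Let $\Psi_k$, $k_0\le k<k_1$, be $(1+hL)$-Lipschitz maps, with $L\ge1$. Consider two chains with the same starting point,
$$
A_{k+1}=\Psi_k(A_k)+\sigma Z_k,\qquad \tilde A_{k+1}=\Psi_k(\tilde A_k)+\Delta_k+\sigma Z_k,
$$
where $(\tilde A_k,\Delta_k)$ is independent of $(Z_i)_{i\ge k}$. Let $P_{k,y}$ be the law at step $k_1$ of the first chain restarted from $A_{k+1}=y+\sigma Z_k$. Put $\bar p=(p+\alpha)/2$. Let $\bar w_k$ be the supremum of $\|w\|_{L^{\bar p}(P_{k,y})}$ over the segment from $y=\Psi_k(\tilde A_k)$ to $y=\Psi_k(\tilde A_k)+\Delta_k$.

**Proposition 2 (Propagation of errors).** With $\ell_k=L^{1/\alpha}+((k_1-k)h)^{-1/\alpha}$,
$$
\mathrm{TV}(A_{k_1},\tilde A_{k_1})\le C\sum_k\ell_k\|\Delta_k\|_1,\qquad
\mathcal H(A_{k_1},\tilde A_{k_1})\le C\sum_k\ell_k\|\bar w_k\Delta_k\|_p .
$$

Thus $L$ enters through a power rather than an exponential. The proof is a discrete version of the coupling by change of measure of Wang and Wang (2014). For heat flows, related Wasserstein-to-Hellinger estimates appear in Luise and Savaré (2021).

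## 3 COMPACTLY SUPPORTED TARGETS

### 3.1 Non-asymptotic $W_p$ bound

**Error decomposition.** Coupling $X_0$ with $X_\varepsilon$ gives, for any target,
$$
W_p(\pi_{\rm data},\hat\pi_N)\le C\,\mathsf m_p\,\varepsilon^{1/\alpha}+W_p(\pi_\varepsilon,\hat\pi_N). \tag{3.1}
$$
The last term contains the initialization, score and discretization errors.

**Theorem 3 (First order with polynomial constants).** Let $\pi_{\rm data}$ be supported in $\bar B(0,R)$, with $R\ge1$, and let $h\le c\varepsilon/\kappa^2$. Under Assumption 1,
$$
W_p(\pi_\varepsilon,\hat\pi_N)\le \mathsf c_1e^{-\rho_\star T}+\mathsf c_2\,\mathrm{err}+\mathsf c_3\,h. \tag{3.2}
$$
Here, with $\mathsf A=C\,d^{1/2+1/\alpha}R\,\kappa^{\alpha(1-1/p)}$,
$$
\mathsf c_2=\mathsf A\,(\kappa/\varepsilon)^{1+1/\alpha},\qquad \mathsf c_1=(d^{1/\alpha}R)^{1+\eta}\,\mathsf c_2,\qquad \mathsf c_3=\mathsf A\,\kappa^2/\varepsilon .
$$

To reach $W_p(\pi_{\rm data},\hat\pi_N)\le\zeta\le1/2$, take $\varepsilon^{1/\alpha}=c\zeta/(R+\sqrt d)$ and $T=C\log(dR/\zeta)$. A polynomially small score error and
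$$
N=\mathrm{poly}(d,R)\;\zeta^{-3-\alpha(2-1/p)}\log(1/\zeta)
$$
steps then suffice.

### 3.2 A transport inequality and the optimal order

Propositions 1 and 2 control densities. The next inequality converts this control into a $W_p$ bound without the usual loss of a power $1/p$.

**Proposition 4 (Transport inequality).** Let $\pi_{\rm data}$ be supported in $\bar B(0,R)$, with $R\ge1$. Take $w(x)=w_0+|x|$, where $w_0=d^{1/2+1/\alpha}R$. Then every probability density $\mu$ satisfies
$$
W_p(\mu,\pi_\varepsilon)\le C\,\kappa^{\alpha(1-1/p)}\,\mathcal H(\mu,\pi_\varepsilon).
$$

The constant is polynomial because stable noise leaves a polynomial amount of mass between the modes. The proof combines canonical paths (Diaconis and Stroock, 1991) with the linear interpolation argument of Peyre (2018).

**Proposition 5 (Order one is optimal).** For $\pi_{\rm data}=\delta_0$ and the exact score, $W_p(\pi_\varepsilon,\hat\pi_N)\ge c_\varepsilon h$, where $c_\varepsilon>0$ does not depend on $T$ or $h$.

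## 4 HEAVY-TAILED TARGETS

We now drop all assumptions on the support, the density and the shape of the tail. Put
$$
\mathcal R=T\Big(\frac{d\,\mathsf m_1\,\mathrm{err}}{\varepsilon}\Big)^{\alpha/(1+\alpha)}+\mathsf D(h).
$$

**Theorem 6 (Arbitrary targets).** Let Assumption 1 hold.

(i) For every target with a finite mean,
$$
\mathrm{TV}(\pi_\varepsilon,\hat\pi_N)\le C\big(\mathsf m_1e^{-T/\alpha}+\mathcal R\big).
$$

(ii) Suppose $M_q<\infty$ for some $q\in(p,\alpha)$, and put $\vartheta=1/p-1/q$. If $T\ge\alpha\log(d\,\mathsf m_1)$, then
$$
W_p(\pi_\varepsilon,\hat\pi_N)\le C\,\mathsf m_q\big(\mathsf m_1e^{-T/\alpha}\big)^{\vartheta}+\big(e^T/\varepsilon\big)^{C}\big(\mathsf m_q\mathcal R^{\vartheta}+\mathrm{err}\big).
$$

The discretization error in (i) has order $h$ when the variance is finite, and is $O(h^{\alpha-1})$ in all cases.

In (ii), take $\varepsilon^{1/\alpha}=c\zeta/\mathsf m_q$ and $T=C\log(\mathsf m_q/\zeta)$. By (3.1), accuracy $\zeta$ is reached with $N$ and $1/\mathrm{err}$ polynomial in $d$, $1+M_q$ and $1/\zeta$. For a power-law target of any index $\nu>1$, this applies to every $p<\min(\alpha,\nu)$. In particular, it covers the targets with $\nu=\alpha$ whose denoiser is not Lipschitz.

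For lighter power laws, the linear form of (1.1) survives. The hypothesis below holds for all targets covered by Theorem 7 of Hammani and Boyer.

**Theorem 7 (Tail index at least $1+\alpha$).** Suppose that $\pi_{\rm data}$ has a density bounded by a multiple of $(1+|x|)^{-d-1-\alpha}$. Under Assumption 1,
$$
W_p(\pi_{\rm data},\hat\pi_N)\le C'\varepsilon^{1/\alpha}+C'\varepsilon^{-C}\big(e^{-\rho_\star T}+\mathrm{err}+Th\big),
$$
where $C'$ may also depend on $d$ and on the target.

Unlike (3.2), this bound uses the bias term $\varepsilon^{1/\alpha}$ to absorb part of the other errors.

The rate $\rho_\star$ cannot extend to all tail indices. As in Theorem 6(ii), the initialization rate must degenerate when $p$ approaches $\nu$.

**Proposition 8 (Slow initialization).** Suppose that $\mathbb P(|X_0|>r)\asymp r^{-\nu}$ as $r\to\infty$, with $1\le p<\nu<\alpha$. With the exact score,
$$
W_p(\pi_\varepsilon,\hat\pi_N)\ge c'e^{-C_0(\nu-p)T},
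$$
where $C_0$ depends only on $(\alpha,\eta,\nu)$, and $c'>0$ does not depend on $T$ or $h$.

## 5 COMPARISON WITH BROWNIAN DYNAMICS

Let $\pi_t^{(2)}$ be the law of $e^{-t/2}X_0+(1-e^{-t})^{1/2}G$, with $G$ standard Gaussian. Consider any sequence of samplers whose outputs $\hat\pi^{(n)}$ depend on the target only through the supplied score. An example is the exponential integrator with $T_n\to\infty$ and $h_n\to0$.

**Proposition 9 (Brownian constants are exponential).** Let $d=1$, $p>1$ and $\varepsilon\le1/20$. Suppose that
$$
\limsup_n W_p(\pi^{(2)}_\varepsilon,\hat\pi^{(n)})\le K\,\mathrm{err}
$$
for every target on $[-1,1]$ and every score within $\mathrm{err}$ of $\nabla\log\pi_t^{(2)}$, uniformly in $x$ and $t\ge\varepsilon$. Then
$$
K\ge\frac{\varepsilon}{48}\exp\Big(\frac{p-1}{8p\,\varepsilon}\Big).
$$

By Theorem 3, the stable sampler satisfies the corresponding inequality with $K$ polynomial in $1/\varepsilon$. The separation comes from targets with two atoms, so it reflects multimodality rather than tails. It concerns linear stability around the early-stopped law, and does not conflict with the polynomial complexity of Brownian samplers in total variation.

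## CONCLUSION

The stable exponential integrator has polynomial complexity under a moment condition alone. For compactly supported targets its Wasserstein error is of first order in the step size, and this order is optimal. We have not optimized the powers of $d$ and $1/\varepsilon$, and we do not know whether the exponents of $h$ and $\mathrm{err}$ in Theorem 6 are sharp for general targets. As in Hammani and Boyer, the score error is measured along the sampler; we do not study how training achieves it.

# Appendix

## Notation

We write $a_k,\gamma_k,m_k$ for the values at time $t_k$, and $g_k=\gamma_k^\alpha\asymp\min(t_k,1)$. The density of $\gamma Z$ is $\varphi_\gamma$, and $s=\nabla\log\varphi$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ the nuclear norm. At a fixed forward time, $\mathbb E_x$ is expectation given $aX_0+\gamma Z=x$, and $\xi=Z-\mathbb E_xZ$.

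Comparison with integrals gives, for fixed $j>1$,
$$
\sum_k hg_k^{-j}\le C(T+\varepsilon^{1-j}),\qquad \sum_k ha_kg_k^{-j}\le C\varepsilon^{1-j},\qquad \sum_k \frac{ha_k}{\gamma_k}\le C. \tag{N}
$$

## A Proofs for Section 2: Stable Dynamics

### A.1 The stable kernel

Write $Z=\sqrt V\,G$, where $G$ is standard Gaussian and $V$ is independent of $G$, with $\mathbb Ee^{-uV/2}=e^{-u^{\alpha/2}}$. Put $\tau=\alpha/(2-\alpha)>1$. We use two classical facts.

- $V$ has the law of $B\,\mathsf E^{-1/\tau}$, where $\mathsf E$ is standard exponential and $B$ is an independent variable bounded below by a constant $B_0>0$ (Kanter, 1975).
- The density $f$ of $V$ satisfies $f(v)\sim cv^{-1-\alpha/2}$ as $v\to\infty$ (Feller, 1971, XVII.6).

**Lemma 10.** There is $\Lambda$ with $4d\le\Lambda^\alpha\le Cd$ such that the following hold for $\gamma\le\gamma'$.

(a) $|s|\le\Lambda$, $\|\nabla s\|\le\Lambda^2$ and $|z||s(z)|\le Cd$.

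(b) $(\gamma/\gamma')^d\varphi_\gamma\le\varphi_{\gamma'}\le\min\{(\gamma'/\gamma)^{2\tau},\,C(\gamma'/\gamma)^\alpha\}\,\varphi_\gamma$.

(c) $\mathrm{TV}(Z+v,Z)\le C|v|$ and $\mathrm{TV}(\gamma Z,\gamma'Z)\le2\tau\log(\gamma'/\gamma)$.

(d) $\mathbb P(|Z|>r)\le Cd^{\alpha/2}r^{-\alpha}$, and $\|Z\|_q\le C\sqrt d$ for $q<\alpha$. Also $\mathbb Ee^{u/V}<\infty$ for every $u$.

*Proof.* The first two claims of (d) follow by conditioning on $G$. The last holds because $1/V\le\mathsf E^{1/\tau}/B_0$ and $\tau>1$.

The lower bound in (b) is radial monotonicity of $\varphi$. For the upper bounds, note that
$$
f(v)=\tau v^{-1-\tau}\,\mathbb E\big[B^\tau e^{-(B/v)^\tau}\big].
$$
Hence $v^{1+\tau}f(v)$ is increasing. The function $v^{1+\alpha/2}f(v)$ is increasing on $(0,B_0]$ and lies between two positive constants on $[B_0,\infty)$. For $r\ge1$, the density of $r^2V$ is therefore at most $\min\{r^{2\tau},Cr^\alpha\}f$. This proves (b), and with it the second claim of (c). The first claim of (c) follows by conditioning on $V$, since $\mathbb EV^{-1/2}<\infty$.

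For (a), let
$$
\chi_d(r)=\frac{\mathbb E[V^{-d/2-1}e^{-r^2/2V}]}{\mathbb E[V^{-d/2}e^{-r^2/2V}]}=\mathbb E\big[V^{-1}\,\big|\,|Z|=r\big].
$$
Then $s(z)=-z\chi_d(|z|)$ and $\nabla s=-\chi_dI+zz^\top\mathrm{Var}(V^{-1}\mid Z=z)$. The derivative of $\chi_d$ in $r^2/2$ is minus this variance. So $\chi_d$ is nonincreasing, and Fourier inversion gives
$$
\chi_d\le\chi_d(0)=\frac{-\Delta\varphi(0)}{d\,\varphi(0)}=\frac{\Gamma((d+2)/\alpha)}{d\,\Gamma(d/\alpha)}\le Cd^{2/\alpha-1}.
$$
Differentiating $\varphi_{\gamma'}\le\gamma'^{2\tau}\varphi$ at $\gamma'=1$ gives $|z||s(z)|\le d+2\tau$. Thus $|s|^2=|z||s|\,\chi_d\le Cd^{2/\alpha}$. Finally,
$$
|z|^2\,\mathbb E[V^{-2}\mid Z=z]=(|z|\chi_d)(|z|\chi_{d+2})\le Cd^{2/\alpha},
$$
which bounds $\nabla s$. ∎

### A.2 The denoiser and the coefficients

Differentiation under the integral shows that $m=m_t$ is $C^1$, with
$$
a\nabla m(x)=-\mathbb E_x[\xi\,s(Z)^\top],\qquad \|a\nabla m(x)\|_*\le\Lambda\,\mathbb E_x|\xi|. \tag{A.1}
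$$
The likelihood is a decreasing function of $|x-aX_0|$, so Chebyshev's association inequality gives
$$
\gamma\,\mathbb E_x|Z|\le\mathbb E|x-aX_0|\le|x|+M_1. \tag{A.2}
$$
The identity in (A.1), and (A.2) at $x=0$, also appear in Hammani and Boyer.

Put $\theta_k=\lambda-b/g_k$. Since $h\le c\varepsilon$, we have $b\asymp\sigma^\alpha\asymp h$, $g_{k+1}\asymp g_k$, $b/g_k\le1/2$ and $1/2\le\theta_k\le\omega$. Moreover,
$$
\Phi_k(x)=\theta_kx+(\lambda-\theta_k)a_km_k(x),\qquad ch^2\le e^{h/\alpha}-\lambda\le Ch^2, \tag{A.3}
$$
where the second statement follows from $\lambda=1+(1-\omega)/\eta$.

Define the scale defect $\mathfrak d_k=\theta_k^\alpha g_k+\sigma^\alpha-g_{k+1}$. As $1-g_{k+1}=(1-g_k)e^h$,
$$
\mathfrak d_k=\big[g_k\theta_k^\alpha+(1-g_k)\lambda^\alpha-\omega^\alpha\big]+(1-g_k)(e^h-\lambda^\alpha).
$$
Since $g_k\theta_k+(1-g_k)\lambda=\omega$, the bracket is a Jensen gap. It lies between $0$ and $Cg_k(1-g_k)(b/g_k)^2$. Therefore
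$$
ce^{-t_k}h^2\le\mathfrak d_k\le Ce^{-t_k}h^2/g_k. \tag{A.4}
$$

### A.3 Proof of Proposition 1: Discretization error

Let $\psi(u)=u^2$ for $0\le u\le1$ and $\psi(u)=2u-1$ for $u\ge1$. This function is convex, and $\psi(ru)\le r^2\psi(u)$ for $r\ge1$. Write $\langle z\rangle=(1+|z|^2)^{1/2}$.

**Lemma 11 (One denoising step).** Let $0<\delta\le1/2$ and $F(x)=(1-\delta)x+\delta am(x)$. Let $\mu$ and $\mu'$ be the densities of $aX_0+\gamma Z$ and $aX_0+(1-\delta)\gamma Z$.

(i) For both $W=Z$ and $W=-aX_0/\gamma$, we have $\mathrm{TV}(F_\#\mu,\mu')\le C\,\mathbb E\psi(\Lambda\delta\langle W\rangle)$.

(ii) If $|X_0|\le R$ and $u:=\Lambda\delta aR/\gamma\le1/16$, then $|\log(F_\#\mu/\mu')|\le32u^2$.

*Proof.* Put $\delta'=\delta/(1-\delta)\le2\delta$ and $J(x)=\delta'\,\mathbb E_x[\xi s(Z)^\top]$. By (A.1), $\nabla F=(1-\delta)(I-J)$. Given $aX_0+\gamma Z=x$, we have $F(x)-aX_0=(1-\delta)\gamma(Z+\delta'\xi)$. Hence
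$$
\varrho(x):=\frac{\mu'(F(x))\det\nabla F(x)}{\mu(x)}=\mathbb E_x\Big[\frac{\varphi(Z+\delta'\xi)}{\varphi(Z)}\Big]\det(I-J(x)). \tag{A.5}
$$
When $\|J\|_*\le1/4$, the power series of the logarithm gives
$$
|\log\det(I-J)+\operatorname{tr}J|\le\|J\|_*^2. \tag{A.6}
$$
Lemma 10(a) gives, for all $z$ and $v$,
$$
\Big|\log\frac{\varphi(z+v)}{\varphi(z)}-v\cdot s(z)\Big|\le\min\big\{\tfrac12\Lambda^2|v|^2,\,2\Lambda|v|\big\}\le2\psi(\Lambda|v|). \tag{A.7}
$$
Since $\mathbb E_x[\delta'\xi\cdot s(Z)]=\operatorname{tr}J$, the first-order terms of the two factors in (A.5) cancel.

*Part (ii).* Here $\Lambda\delta'|\xi|\le4u$, so $\|J\|_*\le4u\le1/4$ and $F$ is a diffeomorphism. By Jensen's inequality and Hoeffding's lemma, $\log\mathbb E_xe^{\delta'\xi\cdot s(Z)}-\operatorname{tr}J$ lies in $[0,8u^2]$. The errors in (A.6) and (A.7) are at most $16u^2$ and $8u^2$. Thus $|\log\varrho|\le32u^2$, which is the claim.

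*Part (i).* For both choices of $W$, we have $\xi=W-\mathbb E_xW$. Put $H(x)=\mathbb E_x\langle W\rangle$ and $\mathcal G=\{\Lambda\delta H\le1/16\}$. Then $\|a\nabla m\|_*\le2\Lambda H$. Differentiating the numerator and denominator of $H$ gives $|\nabla\log H|\le3\Lambda/\gamma$.

We first show that $F$ is injective on $\mathcal G$. Suppose $F(x)=F(x')$ with $x,x'\in\mathcal G$. For either choice of $W$,
$$
|x-x'|\le2\delta\gamma\,|\mathbb E_xW-\mathbb E_{x'}W|\le\gamma/(4\Lambda).
$$
On the segment $[x,x']$ we therefore have $H\le e^{3/4}H(x)$, and so $\delta\|a\nabla m\|\le1/3$. Then $(1-\delta)|x-x'|=\delta a|m(x)-m(x')|\le|x-x'|/3$, which forces $x=x'$.

On $\mathcal G$ we have $\|J\|_*\le4\Lambda\delta H\le1/4$. Jensen's inequality, (A.6), (A.7) and $|\xi|\le\langle W\rangle+H$ give
$$
1-\varrho\le-\log\varrho\le2\,\mathbb E_x\psi(\Lambda\delta'|\xi|)+16\psi(\Lambda\delta H)\le C\,\mathbb E_x\psi(\Lambda\delta\langle W\rangle).
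$$
Off $\mathcal G$ we have $1\le256\,\psi(\Lambda\delta H)\le256\,\mathbb E_x\psi(\Lambda\delta\langle W\rangle)$.

By the change of variables formula, the measure $F_\#(\mathbf 1_{\mathcal G}\min(1,\varrho)\mu)$ lies below both $F_\#\mu$ and $\mu'$. Hence
$$
\mathrm{TV}(F_\#\mu,\mu')\le\mu(\mathcal G^c)+\int_{\mathcal G}(1-\varrho)_+\,d\mu,
$$
and the two preceding bounds finish the proof. ∎

**Proof of Proposition 1.** We have $\Phi_k=\lambda F$ with $\delta=b/(\lambda g_k)\le Ch/g_k$. Replacing $F_\#\mu$ by $\mu'$ turns $\pi_{t_k}Q_k$ into the law of
$$
\lambda a_kX_0+(g_{k+1}+\mathfrak d_k)^{1/\alpha}Z .
$$
Given $X_0$, this differs from $a_{k+1}X_0+\gamma_{k+1}Z$ in two ways. By (A.3), there is a shift of size at most $Ch^2a_k|X_0|$. By (A.4), there is a scale factor $1+O(a_kh^2/g_k^2)$.

(i) By Lemma 10(c) and (N), the shifts and scale factors cost at most $C(M_1h+h/\varepsilon)\le C\mathsf D(h)$ in total. The denoising step costs at most
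$$
C\min\big\{(\Lambda\sqrt d\,h/g_k)^\alpha,\ \ \Lambda^2(h/g_k)^2(1+a_k^2M_2^2/\gamma_k^2)\big\}.
$$
The first bound uses $W=Z$, Lemma 10(d) and $\int_0^\infty\psi'(u)u^{-\alpha}du<\infty$. The second uses $W=-aX_0/\gamma$ and $\psi(u)\le u^2$. Summing with (N) proves (i).

(ii) The condition on $h$ makes Lemma 11(ii) applicable. With Lemma 10(a,b), it gives
$$
\Big|\log\frac{\pi_{t_k}Q_k}{\pi_{t_{k+1}}}\Big|\le Ch^2a_k\Big(\frac{\Lambda^2R^2}{g_k^{2+2/\alpha}}+\frac{\Lambda R}{\gamma_k}+\frac d{g_k^2}\Big).
$$
Markov kernels preserve inequalities between measures, so these bounds add over the steps. By (N), their sum is at most $C\kappa^2h/\varepsilon$. ∎

### A.4 Proof of Proposition 2: Propagation of errors

*Step 1 (coupling).* Fix $k$ and two points $y,y'$ with $D=|y-y'|\le\sigma$. Let $n=\min\{k_1-k,\lceil1/(hL)\rceil\}$. Then $(1+hL)^{n-1}\le e$ and $(\sigma n^{1/\alpha})^{-1}\le C\ell_k$.

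Write $\sigma Z_i=\sqrt{V_i}\,G_i$, where the $V_i$ are independent copies of $\sigma^2V$. Put $\Sigma_i=V_i+\dots+V_{k+n-1}$. Starting from $y_k=y$ and $y'_k=y'$, define for $k\le i<k+n$
$$
A_{i+1}=y_i+\sqrt{V_i}\,G_i,\qquad A'_{i+1}=y_i'+\sqrt{V_i}\,G_i+v_i,\qquad v_i=\frac{V_i}{\Sigma_i}(y_i-y_i'),
$$
with $y_i=\Psi_i(A_i)$ and $y_i'=\Psi_i(A_i')$ for $i>k$. By induction, $|y_i-y_i'|\le(1+hL)^{i-k}D\,\Sigma_i/\Sigma_k$. Hence
$$
\sum_i|v_i|^2/V_i\le\Theta:=e^2D^2/\Sigma_k .
$$
Also $A'_{k+n}=A_{k+n}$, and we let the two chains move together afterwards.

*Step 2 (change of measure).* Let $\mathcal M=-\sum_iv_i\cdot G_i/\sqrt{V_i}$ and $\rho=\exp(\mathcal M-\frac12\sum_i|v_i|^2/V_i)$. Condition on all the $V_i$. Each $v_i$ then depends only on earlier Gaussian vectors. So under $\rho\,d\mathbb P$, the vectors $G_i+v_i/\sqrt{V_i}$ are independent standard Gaussians. It follows that $dP_{k,y'}/dP_{k,y}$, evaluated at $A_{k_1}$, equals $\mathbb E[\rho\mid A_{k_1}]$.

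Conditionally on the $V_i$, we have $\mathbb Ee^{u\mathcal M}\le e^{u^2\Theta/2}$ for all real $u$. Since $|\rho-1|\le|\log\rho|(1+\rho)$, the conditional $r$-th moment of $|\rho-1|$ is at most $C_r\Theta^{r/2}e^{C_r\Theta}$. The variable $\Sigma_k$ has the law of $\sigma^2n^{2/\alpha}V$. Lemma 10(d) therefore gives
$$
\|\rho-1\|_r\le C_r\,\ell_kD\qquad(1\le r<\infty).
$$
For total variation, take $r=1$. For $\mathcal H$, use $|x^{1/p}-1|\le|x-1|$ and Hölder's inequality with $1/r=1/p-1/\bar p$. Subdividing the segment $[y,y']$ removes the restriction $D\le\sigma$. Thus, for all $y,y'$,
$$
\mathrm{TV}(P_{k,y},P_{k,y'})\le C\ell_kD,\qquad \mathcal H(P_{k,y},P_{k,y'})\le C\ell_kD\sup_{z\in[y,y']}\|w\|_{L^{\bar p}(P_{k,z})}. \tag{A.8}
$$

*Step 3 (telescoping).* Let $\mu_k$ be the final law of the chain that follows $\tilde A$ up to index $k$ and is unperturbed afterwards. Then
$$
\mu_k=\mathbb EP_{k,\Psi_k(\tilde A_k)},\qquad \mu_{k+1}=\mathbb EP_{k,\Psi_k(\tilde A_k)+\Delta_k}.
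$$
Both $\mathrm{TV}$ and $\mathcal H^p$ are jointly convex, the latter because $x\mapsto|x^{1/p}-1|^p$ is convex. Apply (A.8) to each pair $(\mu_k,\mu_{k+1})$ and use the triangle inequality. ∎

## B Proofs for Section 3: Compactly Supported Targets

### B.1 Proof of Proposition 4: Transport inequality

For $p=1$, the claim follows from $W_1\le\int|x||\mu-\pi_\varepsilon|$. Let $p>1$ and $p'=p/(p-1)$. Write $\pi=\pi_\varepsilon$ and $X=aX_0+\gamma Z\sim\pi$. Let $X'=\Lambda RZ'$, where $Z'$ is an independent copy of $Z$. Note that $\|X\|_p+\|X'\|_p\le Cw_0$.

*Step 1 (paths).* Put $\Gamma_u=(1-u)X+uX'$. We claim that
$$
\mathrm{Law}(\Gamma_u)\le C\kappa^\alpha\pi\qquad(0\le u\le1). \tag{B.1}
$$
Given $X_0$, the density of $\Gamma_u$ is $\varphi_r(\cdot-(1-u)aX_0)$, where $r^\alpha=(1-u)^\alpha\gamma^\alpha+(u\Lambda R)^\alpha$. Since $r\ge u\Lambda R$, Lemma 10(a) bounds this density by $e\,\varphi_r(\cdot-aX_0)$. There are two cases.

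- If $r\ge\gamma$, then $r\le\Lambda R$ and Lemma 10(b) give $\varphi_r\le C\kappa^\alpha\varphi_\gamma$.
- If $r<\gamma$, then $(u\Lambda)^\alpha\le1-(1-u)^\alpha\le\alpha u$, so $u\le u^{\alpha-1}\le1/(2d)$. Lemma 10(b) gives $\varphi_r\le(1-u)^{-d}\varphi_\gamma\le2\varphi_\gamma$.

Averaging over $X_0$ proves (B.1).

*Step 2 (bounded perturbations).* Let $\phi\ge-1$ be bounded, with $\int\phi\,d\pi=0$. By (B.1) and Hölder's inequality, every vector field $\Xi\in L^{p'}(\pi)$ satisfies
$$
\Big|\mathbb E\Big[\phi(X)\int_0^1\Xi(\Gamma_u)\cdot(X-X')\,du\Big]\Big|\le C\kappa^{\alpha/p'}\|w\phi\|_{L^p(\pi)}\|\Xi\|_{L^{p'}(\pi)}.
$$
Here we used the independence of $X$ and $X'$. By duality, the expectation equals $\int\Xi\cdot v\,d\pi$ for a field $v$ with $\|v\|_{L^p(\pi)}\le C\kappa^{\alpha/p'}\|w\phi\|_{L^p(\pi)}$.

For $\Xi=\nabla f$ with $f\in C_c^\infty$, the expectation is $\mathbb E[\phi(X)(f(X)-f(X'))]=\int f\phi\,d\pi$. So the curve $\mu_u=(1+u\phi)\pi$ solves the continuity equation with velocity $v/(1+u\phi)$. The $W_p$-length of such a curve is at most the time integral of the $L^p(\mu_u)$ norm of its velocity (Ambrosio et al., 2008, Theorem 8.3.1). As $1+u\phi\ge1-u$,
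$$
W_p((1+\phi)\pi,\pi)\le\|v\|_{L^p(\pi)}\int_0^1(1-u)^{-1/p'}du\le C\kappa^{\alpha/p'}\|w\phi\|_{L^p(\pi)}. \tag{B.2}
$$

*Step 3 (general densities).* Let $\rho=\mu/\pi$ and $\mathcal H=\mathcal H(\mu,\pi)$. Put $\iota=\int(\rho-2)_+d\pi$ and $\phi=\min(\rho,2)-1+\iota$. We use the elementary inequalities
$$
(\rho-2)_+\le C|\rho^{1/p}-1|^p,\qquad |\min(\rho,2)-1|\le C|\rho^{1/p}-1|.
$$
Moving $(\rho-2)_+\pi$ to $\iota\pi$ by the product coupling gives $W_p(\mu,(1+\phi)\pi)\le C\mathcal H$. Also $\iota\le\iota^{1/p}\le C\mathcal H/w_0$, so $\|w\phi\|_{L^p(\pi)}\le C\mathcal H$. Now apply (B.2). ∎

### B.2 Bounded denoisers

This subsection is also used for Theorem 7, so we assume only that, for some $R\ge1$,
$$
M_2\le R,\qquad \mathbb E[\,|X_0|\mid X_t=x]\le R\quad\text{for all }x\text{ and all }t\ge\varepsilon. \tag{B.3}
$$
Put $L=\kappa/\varepsilon$. By (A.1) and (A.3),
$$
\|a_k\nabla m_k\|\le\frac{2\Lambda Ra_k}{\gamma_k},\qquad \mathrm{Lip}(\Phi_k)\le\omega+\frac{Ch\Lambda Ra_k}{g_k\gamma_k}\le1+ChL. \tag{B.4}
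$$

**Linear decomposition.** Unroll (2.1) from any index, using (A.3). The final state is a sum of four terms:

1. the starting point, multiplied by a factor in $[0,1]$;
2. a stable vector of scale at most $1$, because $\theta_k^\alpha+\sigma^\alpha\le1$;
3. a denoiser term of norm at most $R$, because $\theta_ka_kR+(\lambda-\theta_k)a_kR\le a_{k+1}R$;
4. a score-error term of $L^p$ norm at most $\alpha b\,\mathrm{err}/(1-\omega)=C\,\mathrm{err}$.

When we start from $Y_0$, the first two terms form a stable vector of scale $v_N^{1/\alpha}\le1$, where $v_0=1$ and
$$
v_{k+1}-g_{k+1}=\theta_k^\alpha(v_k-g_k)+\mathfrak d_k. \tag{B.5}
$$
Since $\mathfrak d_k\le\sigma^\alpha$, we have $\theta_k^\alpha g_k\le g_{k+1}$. Hence $(v_k-g_k)/g_k$ grows by at most $\mathfrak d_k/g_{k+1}$ at each step. By (A.4) and (N), $v_N\le C\varepsilon$.

**Large forward times.** Let $\bar Y$ be the exact-score chain driven by the same $Z_k$. Start it from $\bar Y_0=a(T)X_0+\gamma(T)Y_0\sim\pi_T$, with $X_0$ independent of the sampler. Then $\|Y_0-\bar Y_0\|_p\le C\Lambda Ra(T)$.

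Let $k_*$ be the first index with $\Lambda Ra_{k_*}\ge1$. Since $\Lambda^\alpha\ge4$, this index exists, and $t_k>1$ for $k<k_*$. Also $\sum_{k<k_*}h\Lambda Ra_k\le C$. By (B.4), any product of $j$ consecutive Lipschitz constants before $k_*$ is at most $C\omega^j$. Finally, $\omega^{k_*}=(a(T)/a_{k_*})^\eta\le(\Lambda Ra(T))^\eta$. Therefore
$$
\|Y_{k_*}-\bar Y_{k_*}\|_p\le C\mathsf e,\qquad \mathsf e:=(d^{1/\alpha}R)^{1+\eta}e^{-\rho_\star T}+\mathrm{err}.
$$

**Removing the linear part of the error.** Set $E_{k_*}=Y_{k_*}-\bar Y_{k_*}$ and $E_{k+1}=\theta_kE_k+\alpha b\,e_k(Y_k)$ for $k\ge k_*$. Put $\tilde Y_k=Y_k-E_k$. Then $\|E_k\|_p\le C\mathsf e$, $\tilde Y_{k_*}=\bar Y_{k_*}$, and
$$
\tilde Y_{k+1}=\Phi_k(\tilde Y_k)+\Delta_k+\sigma Z_k,\qquad \Delta_k=\frac{ba_k}{g_k}\big(m_k(\tilde Y_k+E_k)-m_k(\tilde Y_k)\big). \tag{B.6}
$$
By (B.4), $|\Delta_k|\le ChLa_k|E_k|$. With $k_1=N$, we have $\sum_kha_k\ell_k\le CL^{1/\alpha}$, because $a_k\le e^{-(N-k)h/\alpha}$. Proposition 2 gives
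$$
\mathrm{TV}(\tilde Y_N,\bar Y_N)\le CL^{1+1/\alpha}\,\mathsf e. \tag{B.7}
$$

### B.3 Proof of Theorem 3

Compact support implies (B.3). We need the weighted version of (B.7), with $w$ as in Proposition 4.

If $x=aX_0+\gamma Z$, then $w(x)\le2w_0+|Z|$. Lemma 10(a) then gives $w(x)|s(Z)|\le Cw_0\Lambda$. By (A.1),
$$
w(x)\,\|a\nabla m(x)\|\le Cw_0\Lambda Ra/\gamma .
$$
Consequently, for all $x$ and $v$,
$$
w(x)\,|am(x+v)-am(x)|\le Cw_0\Lambda Ra\,|v|/\gamma .
$$
For $|v|\le w(x)/2$, this follows by integrating the gradient bound. For $|v|>w(x)/2$, it follows from $|m|\le R$. Hence $w(\tilde Y_k)|\Delta_k|\le Cw_0hLa_k|E_k|$.

The linear decomposition gives $\|w\|_{L^{\bar p}(P_{k,y})}\le Cw(y)$. Both endpoints of the segment defining $\bar w_k$ have norm at most $|\tilde Y_k|+R$. So $\bar w_k\le Cw(\tilde Y_k)$, and Proposition 2 yields
$$
\mathcal H(\tilde Y_N,\bar Y_N)\le Cw_0L^{1+1/\alpha}\,\mathsf e .
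$$
Proposition 1(ii) gives $\mathcal H(\bar Y_N,\pi_\varepsilon)\le Cw_0\kappa^2h/\varepsilon$. Applying Proposition 4 to the law of $\tilde Y_N$, we obtain
$$
W_p(\hat\pi_N,\pi_\varepsilon)\le\|E_N\|_p+C\kappa^{\alpha(1-1/p)}w_0\big(L^{1+1/\alpha}\mathsf e+\kappa^2h/\varepsilon\big).
$$
Since $\|E_N\|_p\le C\mathsf e$, this is (3.2). ∎

### B.4 Proof of Proposition 5

Here $m_k=0$, so $Y_N$ has the law of $v_N^{1/\alpha}Z$. All terms in (B.5) are nonnegative. At least $c/h$ indices satisfy $t_k\le2$. For each of them, $\mathfrak d_k\ge ch^2$ and $\prod_{i>k}\theta_i^\alpha\ge e^{-C/\varepsilon}$. Thus $v_N-g_N\ge ce^{-C/\varepsilon}h$. Since $v_N\le1$,
$$
W_p(\pi_\varepsilon,\hat\pi_N)\ge(v_N^{1/\alpha}-g_N^{1/\alpha})\|Z\|_p\ge(v_N-g_N)\|Z\|_p/\alpha\ge c_\varepsilon h. \qquad∎
$$

## C Proofs for Section 4: Heavy-Tailed Targets

### C.1 Growth estimates

For every target, (A.1) and (A.2) give
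$$
|\Phi_k(x)-x|\le\frac{Ch}{g_k}(|x|+M_1),\qquad \|\nabla\Phi_k(x)-I\|\le\frac{Ch\Lambda}{g_k\gamma_k}(1+|x|+M_1). \tag{C.1}
$$
By the discrete Grönwall inequality, with sums over $k_0\le i<k_1$ unless indicated,
$$
\max_{k_0\le k\le k_1}|Y_k|\le e^{C\sum_i h/g_i}\Big(|Y_{k_0}|+M_1+\max_{k\le k_1}\Big|\sigma\sum_{k_0\le i<k}Z_i\Big|+Ch\sum_i|e_i(Y_i)|\Big). \tag{C.2}
$$
Over the whole grid, the exponential factor is at most $(e^T/\varepsilon)^C$. Doob's inequality then gives, for each $q\in(1,\alpha)$,
$$
|Y_N|\le(e^T/\varepsilon)^C(\mathcal N+\mathcal S),\qquad \|\mathcal N\|_q\le CT\mathsf m_1,\qquad \|\mathcal S\|_p\le CT\,\mathrm{err}. \tag{C.3}
$$
The exponent in (C.3) depends only on $\alpha$ and $\eta$.

### C.2 Proof of Theorem 6

**Lemma 12 (Excess mass).** For every $\beta\ge1$,
$$
\int(\hat\pi_N-\beta\pi_\varepsilon)_+\le\int(\varphi-\beta\pi_T)_++C\beta\,\mathcal R .
$$

*Proof.* We may assume $0<d\,\mathsf m_1\mathrm{err}/\varepsilon\le1$. Larger values make the claim trivial, and $\mathrm{err}=0$ follows by a limit. Let $\mathcal X_k=\int(\mathrm{Law}(Y_k)-\beta\pi_{t_k})_+$.

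Group the indices $k<N$ into blocks, according to whether $t_k\in(j,j+1]$ with $j\ge1$, or $t_k\in(2^{-j-1},2^{-j}]$ with $j\ge0$. Give these blocks the levels $g=1$ and $g=2^{-j}$ respectively. On a block $k_0\le k<k_1$, we have $g_k\asymp g\ge\varepsilon$ and $(k_1-k_0)h\le Cg$.

Fix a block. Write $Q=Q_{k_0}\cdots Q_{k_1-1}$ and $\mu=\min\{\mathrm{Law}(Y_{k_0}),\beta\pi_{t_{k_0}}\}$. Using an auxiliary uniform variable, choose an event $\mathcal A$, independent of the later noise, with $\mathbb P(Y_{k_0}\in\cdot\,,\mathcal A)=\mu$. Then $\mathbb P(\mathcal A^c)=\mathcal X_{k_0}$.

Run the exact-score chain from $Y_{k_0}$ alongside the sampler, and let $K\ge\mathsf m_1$. Apply (C.2) to both chains. By Markov's inequality, the probability that $\mathcal A$ occurs and either chain leaves $\bar B(0,K)$ during the block is at most $C\beta\mathsf m_1/K$.

Let $\Pi$ be the projection onto this ball, and put $\Psi_k(x)=x+\Phi_k(\Pi x)-\Pi x$. This map equals $\Phi_k$ on the ball. By (C.1), it is $(1+hL)$-Lipschitz with $L=C\Lambda Kg^{-1-1/\alpha}$.

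Apply Proposition 2 conditionally on $\mathcal A$, with $\Delta_k=\alpha b\,e_k(Y_k)$. Its two chains coincide with the exact-score chain and the sampler unless these leave the ball. Moreover, $\sum_kh\ell_k\le C(\Lambda K)^{1/\alpha}/g$. Thus, for every Borel set $B$,
$$
\mathbb P(Y_{k_1}\in B,\mathcal A)\le\mu Q(B)+C\beta\,\mathsf m_1/K+C(\Lambda K)^{1/\alpha}\mathrm{err}/g .
$$
Put $u=d\,\mathsf m_1\mathrm{err}/g\le1$ and choose $K=\mathsf m_1u^{-\alpha/(1+\alpha)}$. The last two terms are then at most $C\beta u^{\alpha/(1+\alpha)}$. Since $\mu Q\le\beta\pi_{t_{k_0}}Q$, taking the supremum over $B$ gives
$$
\mathcal X_{k_1}\le\mathcal X_{k_0}+C\beta u^{\alpha/(1+\alpha)}+\beta\sum_{k_0\le k<k_1}\mathrm{TV}(\pi_{t_k}Q_k,\pi_{t_{k+1}}).
$$
There are at most $T+1$ blocks of level one, and the other levels form a geometric sequence bounded below by $\varepsilon$. Sum over the blocks and use Proposition 1(i). ∎

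**Part (i).** Take $\beta=1$. By Lemma 10(c), $\mathrm{TV}(\varphi,\pi_T)\le C(M_1e^{-T/\alpha}+e^{-T})$.

**Part (ii).** Lemma 10(a,b) and Jensen's inequality give
$$
\pi_T\ge\gamma(T)^{2\tau}e^{-\Lambda a(T)M_1/\gamma(T)}\varphi .
$$
The condition on $T$ therefore implies $\varphi\le\beta\pi_T$ for a constant $1\le\beta\le C$. By Lemma 12, the measure $\mu_+=(\hat\pi_N-\beta\pi_\varepsilon)_+$ has mass at most $C\mathcal R$.

Leaving the common part of the two laws in place gives
$$
W_p^p(\pi_\varepsilon,\hat\pi_N)\le2^{p-1}\int|x|^p|\hat\pi_N-\pi_\varepsilon|\le2^{p-1}\int|x|^p\Big(\min\{|\hat\pi_N-\pi_\varepsilon|,\beta\pi_\varepsilon\}+\mu_+\Big).
$$
By Hölder's inequality, the first term contributes at most $C\mathsf m_q\mathrm{TV}(\pi_\varepsilon,\hat\pi_N)^\vartheta$ to $W_p$.

For the second term, let $\phi=\mu_+/\hat\pi_N\in[0,1]$, so that $\mathbb E\phi(Y_N)\le C\mathcal R$. By (C.3) and Hölder's inequality,
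$$
\Big(\int|x|^p\mu_+\Big)^{1/p}=\big\|Y_N\,\phi(Y_N)^{1/p}\big\|_p\le(e^T/\varepsilon)^C\big(\mathsf m_1\mathcal R^\vartheta+\mathrm{err}\big).
$$
Combining these bounds with part (i) proves (ii). ∎

### C.3 Proof of Theorem 7

Constants $c',C'$ may depend on $d$ and on the target. Recall that $\varphi(y)\asymp(1+|y|)^{-d-\alpha}$. The hypothesis thus gives $M_2<\infty$ and $|y|\pi_{\rm data}(y)\le C'\varphi(y)$. Since $a^\alpha+\gamma^\alpha=1$,
$$
\int|y|\,\pi_{\rm data}(y)\,\varphi_\gamma(x-ay)\,dy\le C'\varphi(x).
$$
Restricting $y$ to a ball of mass $1/2$ gives $\pi_t(x)\ge c'\gamma(t)^\alpha\varphi(x)$. Hence (B.3) holds with $R=C'/\varepsilon$.

By (B.7) and Proposition 1(i),
$$
\mathcal T:=\mathrm{TV}(\tilde Y_N,\pi_\varepsilon)\le C'\varepsilon^{-C}\big(e^{-\rho_\star T}+\mathrm{err}+Th\big).
$$
Let $\mathsf B=\bar B(0,R)$. The linear decomposition and $v_N\le C\varepsilon$ give $\|\mathrm{dist}(\tilde Y_N,\mathsf B)\|_p\le C'(\varepsilon^{1/\alpha}+\mathsf e)$. Also,
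$$
\mathrm{dist}(X_\varepsilon,\mathsf B)\le|X_\varepsilon-a(\varepsilon)m_\varepsilon(X_\varepsilon)|=\gamma(\varepsilon)\,\big|\mathbb E[Z\mid X_\varepsilon]\big|,
$$
whose $L^p$ norm is at most $C'\varepsilon^{1/\alpha}$. A maximal coupling of $\tilde Y_N$ and $X_\varepsilon$ now yields
$$
W_p(\hat\pi_N,\pi_\varepsilon)\le2R\,\mathcal T^{1/p}+C'(\varepsilon^{1/\alpha}+\mathsf e).
$$
Finally, $R\,\mathcal T^{1/p}\le\varepsilon^{1/\alpha}+R^p\varepsilon^{(1-p)/\alpha}\mathcal T$. Conclude with (3.1). ∎

### C.4 Proof of Proposition 8

Here $c',C'$ do not depend on $T$ or $h$. For $K\ge1$, we have $\mathbb P(|X_\varepsilon|>2K)\ge c'K^{-\nu}$. With $q=(\nu+\alpha)/2$, (C.3) gives $\mathbb P(|Y_N|>K)\le(C'e^{CT}/K)^q$.

As $q>\nu$, the second bound is at most half of the first when $K=C'e^{C_0T}$, for suitable $C'$ and $C_0=C_0(\alpha,\eta,\nu)$. Every coupling then moves mass at least $c'K^{-\nu}/2$ by a distance at least $K$. Hence $W_p\ge c'K^{(p-\nu)/p}\ge c'K^{p-\nu}$, which is the claim. ∎

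## D Proof of Proposition 9: Brownian Dynamics

Let $u=e^{-1/(8\varepsilon)}$ and $\delta=3u\le1/4$. Consider the two targets on $\{-1,1\}$ that give the point $1$ mass $1/2$ and $1/2+\delta$. Let $\mu$ and $\mu'$ be their Brownian marginals at time $\varepsilon$.

With $a=e^{-t/2}$ and $\gamma^2=1-e^{-t}$, the two denoisers are $\tanh(ax/\gamma^2)$ and $\tanh(ax/\gamma^2+\operatorname{artanh}2\delta)$. They differ by at most $4\delta$. By Tweedie's formula, the two scores differ by at most $8\delta/\varepsilon=24u/\varepsilon$ for $t\ge\varepsilon$.

Run the samplers with the exact score of the second target, and apply the hypothesis to each target. The triangle inequality gives $W_p(\mu,\mu')\le24Ku/\varepsilon$.

At time $\varepsilon$, we have $a\ge3/4$ and $\mathbb P(\gamma G>1/2)\le u$. Therefore
$$
\mu'\big([\tfrac14,\infty)\big)\ge\tfrac12+2u,\qquad \mu\big((-\tfrac14,\infty)\big)\le\tfrac12+u .
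$$
Every coupling thus moves mass at least $u$ by a distance at least $1/2$, so $W_p(\mu,\mu')\ge u^{1/p}/2$. Comparing the two bounds gives $K\ge\frac{\varepsilon}{48}u^{1/p-1}$. ∎
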